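# A Short Proof of the Remote Gaussian Wyner-Ziv Formula with Covariance Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zahedi, Østergaard, Jensen, Naylor and Bech found the rate-distortion function (RDF) of the remote vector Gaussian Wyner-Ziv problem under a covariance matrix distortion constraint. Their formula applies whenever the target matrix strictly dominates the error covariance of estimation from the uncoded observation and the side information. We give a short proof over this whole range. A single identity writes the rate of any test channel as the claimed RDF plus three terms. These terms are nonnegative under the distortion constraint, and one additive Gaussian channel makes all three vanish. No matrix optimization problem or determinant inequality is needed, and singular source covariances require no separate treatment. The identity also determines the error distribution of every optimal test channel. Combined with the scalar Gaussian Wyner-Ziv theorem, it gives the same formula for block codes on i.i.d. sources.

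## I. Introduction

A sensor often reports to a receiver that has already made a related measurement. In the simplest model of this situation, an encoder observes $\mathbf y$, a decoder observes $\mathbf z$, and the decoder must estimate a third vector $\mathbf x$ with the help of a message from the encoder. Wyner and Ziv [1] determined the required rate for discrete sources with $\mathbf y=\mathbf x$, and Wyner [2] treated general alphabets, including scalar Gaussian sources. The problem is called remote when $\mathbf y$ may differ from $\mathbf x$.

For jointly Gaussian vectors and a matrix bound on the error covariance, Zahedi et al. [3, Theorem 1] expressed the RDF through a minimum of two matrices. The purpose of this paper is to prove their theorem more simply. We use only the spectral theorem, elementary Gaussian conditioning, the chain rule for mutual information, and the nonnegativity of relative entropy.

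### A. Notation

Bold lowercase letters are vectors and bold uppercase letters are matrices. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, $|\cdot|$ is the determinant, and logarithms are natural. We write $\mathcal N(\boldsymbol\mu,\mathbf\Sigma)$ for a Gaussian law, $P_{\mathbf a|\mathbf b}$ for a conditional law, and $\mathrm{KL}$ for relative entropy. We set

$$
\mathbf\Sigma_{\mathbf a|\mathbf b}=E\big[(\mathbf a-E[\mathbf a|\mathbf b])(\mathbf a-E[\mathbf a|\mathbf b])^T\big],
\qquad
I(\mathbf a;\mathbf b|\mathbf c)=E\,\mathrm{KL}\big(P_{\mathbf a|\mathbf b\mathbf c}\,\big\|\,P_{\mathbf a|\mathbf c}\big).
$$

The Markov chain $\mathbf a\leftrightarrow\mathbf b\leftrightarrow\mathbf c$ says that $\mathbf a$ and $\mathbf c$ are independent given $\mathbf b$. The auxiliary variable $\mathbf u$ below may take values in any standard Borel space.

### B. Distortion Constraints

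Suppose that the decoder holds $\mathbf z$ and a description $\mathbf u$ of $\mathbf y$. A mean-squared error constraint bounds the trace of $\mathbf\Sigma_{\mathbf x|\mathbf u\mathbf z}$. The resulting Gaussian problem was solved for scalars by Draper and Wornell [4] and for vectors by Tian and Chen [5]. The covariance matrix constraint bounds the error in every direction:

$$
\mathbf\Sigma_{\mathbf x|\mathbf u\mathbf z}\preceq\mathbf D. \tag{1}
$$

As in [3], we assume throughout that $\mathbf D\succ\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}$. No order relation between $\mathbf D$ and $\mathbf\Sigma_{\mathbf x|\mathbf z}$ is assumed.

One could instead bound the conditional covariance for almost every value of $(\mathbf u,\mathbf z)$. This gives the same RDF, because the stronger constraint implies (1) and is met by our optimal test channel.

### C. Motivation

When $\mathbf D$ and $\mathbf\Sigma_{\mathbf x|\mathbf z}$ are incomparable, the usual entropy bound based on (1) is not tight. Earlier treatments add a second matrix inequality, which says that a description cannot increase the error covariance. This leads to a problem of the form

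$$
\max_{\mathbf\Sigma\succ\mathbf 0}\ |\mathbf\Sigma|
\quad\text{s.t.}\quad
\mathbf\Sigma\preceq\mathbf\Sigma_1,\quad \mathbf\Sigma\preceq\mathbf\Sigma_2. \tag{2}
$$

In [6], Zahedi et al. bound the determinant by comparing ordered eigenvalues. In [3], they quote the value of (2) from the literature, and then compute the rate and the error covariance of a test channel in two separate matrix calculations. Hadamard's inequality solves (2) quickly after joint diagonalization. Even with that shortcut, this route needs the vector maximum-entropy theorem, the second matrix inequality, a determinant inequality, and an evaluation of the rate of the test channel.

In [7] and [8], Rahman and Wagner introduce *distortion projection* for one-helper problems: their converse keeps only directions in which the optimal Gaussian scheme meets the constraint with equality. They obtain these directions from Karush-Kuhn-Tucker multipliers, which in [7] are those of (2). This is the closest precedent for our converse.

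Our observation is that the projection can be made before any optimization problem is posed. We keep the generalized eigendirections in which the side information alone misses the target. On this subspace one scalar consequence of (1) is enough, and the expectation of a log-ratio of two Gaussian densities replaces all four steps listed above.

The other ingredients are known. The linear estimation step, the joint diagonalization, and the test channel on the retained coordinates are those of [3] and [6]. The separation of estimation error from coding error goes back to Wolf and Ziv [9]. Comparison with a Gaussian reference density is the classical device behind the maximum-entropy theorem and the Shannon lower bound [10].

### D. Overview of the Paper

Section II, with Appendices A and B, contains the entire proof of the theorem. Section III gives two applications, to optimal test channels and to block codes, on which that proof does not depend. Section IV concludes.

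## II. Vector Gaussian Remote Wyner-Ziv Problem

Let $\mathbf x\in\mathbb R^{n_x}$, $\mathbf y\in\mathbb R^{n_y}$ and $\mathbf z\in\mathbb R^{n_z}$ be zero-mean and jointly Gaussian, with a possibly singular covariance matrix. The problem solved in [3, Theorem 1] is

$$
R(\mathbf D)=\min_{\mathbf u}\ I(\mathbf y;\mathbf u|\mathbf z)
\quad\text{s.t.}\quad
\mathbf\Sigma_{\mathbf x|\mathbf u\mathbf z}\preceq\mathbf D,\quad
\mathbf u\leftrightarrow\mathbf y\leftrightarrow(\mathbf x,\mathbf z). \tag{3}
$$

We call $\mathbf u$ *feasible* if it satisfies both constraints, and we abbreviate

$$
\mathbf S=\mathbf\Sigma_{\mathbf x|\mathbf z}-\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z},
\qquad
\mathbf\Delta=\mathbf D-\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}\succ\mathbf 0 .
$$

Gaussian regression gives $\mathbf x=\mathbf A\mathbf y+\mathbf B\mathbf z+\mathbf n$, where $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z})$ is independent of $(\mathbf y,\mathbf z)$. Under the Markov chain, the law of $\mathbf u$ given $(\mathbf n,\mathbf y,\mathbf z)$ depends only on $\mathbf y$, so $\mathbf n$ is independent of $(\mathbf u,\mathbf y,\mathbf z)$. Therefore

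$$
\mathbf x-E[\mathbf x|\mathbf u,\mathbf z]=\big(\mathbf A\mathbf y-E[\mathbf A\mathbf y|\mathbf u,\mathbf z]\big)+\mathbf n \tag{4}
$$

is a sum of two independent vectors, and

$$
\mathbf\Sigma_{\mathbf x|\mathbf u\mathbf z}=\mathbf\Sigma_{\mathbf A\mathbf y|\mathbf u\mathbf z}+\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}. \tag{5}
$$

Taking $\mathbf u$ constant shows that $\mathbf S=\mathbf\Sigma_{\mathbf A\mathbf y|\mathbf z}\succeq\mathbf 0$.

### A. Minimum of Two Matrices

By the spectral theorem, $\mathbf\Delta^{-1/2}\mathbf S\mathbf\Delta^{-1/2}=\mathbf W^T\mathrm{diag}\{\gamma_i\}\mathbf W$ with $\mathbf W$ orthogonal and $\gamma_1\ge\dots\ge\gamma_{n_x}\ge0$. The invertible matrix $\mathbf T=\mathbf W\mathbf\Delta^{-1/2}$ satisfies

$$
\mathbf T\mathbf\Delta\mathbf T^T=\mathbf I_{n_x},
\qquad
\mathbf T\mathbf S\mathbf T^T=\mathrm{diag}\{\gamma_i\}. \tag{6}
$$

**Definition 1.** The minimum of $\mathbf\Delta$ and $\mathbf S$ is

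$$
\min(\mathbf\Delta,\mathbf S)=\mathbf T^{-1}\,\mathrm{diag}\{\min(1,\gamma_i)\}\,\mathbf T^{-T}.
$$

For $\mathbf S\succ\mathbf 0$ this is the matrix of [3, Definition 5]. It is written there as $\mathbf V^{-1}\mathrm{diag}\{\min(\lambda_i,\lambda_i\gamma_i)\}\mathbf V^{-T}$, where $\mathbf V=\mathrm{diag}\{\sqrt{\lambda_i}\}\,\mathbf T$ and the $\lambda_i$ are the eigenvalues of $\mathbf\Delta$. The factors $\lambda_i$ cancel.

### B. Rate Distortion Function

Let $k$ be the number of indices with $\gamma_i>1$, and put

$$
\tilde R(\mathbf D)=\frac12\sum_{i=1}^k\log\gamma_i .
$$

**Theorem 1** (Zahedi et al. [3])**.** *Let $\mathbf x,\mathbf y,\mathbf z$ be zero-mean and jointly Gaussian, and let $\mathbf D\succ\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}$. Then the minimum in (3) is attained, and $R(\mathbf D)=\tilde R(\mathbf D)$. When $\mathbf S$ is nonsingular, this reads*

$$
R(\mathbf D)=\frac12\log
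\frac{\big|\mathbf\Sigma_{\mathbf x|\mathbf z}-\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}\big|}
{\big|\min\big(\mathbf D-\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z},\ \mathbf\Sigma_{\mathbf x|\mathbf z}-\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}\big)\big|}. \tag{7}
$$

*Proof.* Section II-C shows that every feasible $\mathbf u$ has $I(\mathbf y;\mathbf u|\mathbf z)\ge\tilde R(\mathbf D)$, and Section II-D gives one with equality. For nonsingular $\mathbf S$, the ratio in (7) is $\prod_i\gamma_i/\min(1,\gamma_i)=\prod_{i\le k}\gamma_i$, by (6) and Definition 1. ∎

### C. Lower Bound on $R(\mathbf D)$

Let $\mathbf t=\mathbf T\mathbf A\mathbf y$. Equations (5) and (6) give two properties.

- **(P1)** Given $\mathbf z$, the coordinates $t_i$ are independent Gaussian variables, with means $m_i=E[t_i|\mathbf z]$ and variances $\gamma_i$.
- **(P2)** Under the Markov chain in (3), the distortion constraint is equivalent to $\mathbf\Sigma_{\mathbf t|\mathbf u\mathbf z}\preceq\mathbf I_{n_x}$.

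We keep only the coordinates whose variance exceeds the allowed error:

$$
\mathbf v=(t_1,\dots,t_k)^T,\qquad \hat{\mathbf v}=E[\mathbf v|\mathbf u,\mathbf z].
$$

If $k=0$, empty vectors are understood as constants.

**Lemma 1.** *Every $\mathbf u$ satisfies*

$$
\begin{aligned}
I(\mathbf y;\mathbf u|\mathbf z)=\tilde R(\mathbf D)
&+I(\mathbf y;\mathbf u|\mathbf v,\mathbf z)\\
&+E\,\mathrm{KL}\big(P_{\mathbf v|\mathbf u\mathbf z}\,\big\|\,\mathcal N(\hat{\mathbf v},\mathbf I_k)\big)\\
&+\tfrac12\big(k-E\|\mathbf v-\hat{\mathbf v}\|^2\big).
\end{aligned} \tag{8}
$$

*Proof.* The calculation is in Appendix A. ∎

The first two terms after $\tilde R(\mathbf D)$ are always nonnegative. If $\mathbf u$ is feasible, so is the third: $E\|\mathbf v-\hat{\mathbf v}\|^2$ is the sum of $k$ diagonal entries of $\mathbf\Sigma_{\mathbf t|\mathbf u\mathbf z}$, each at most $1$ by (P2). Hence $I(\mathbf y;\mathbf u|\mathbf z)\ge\tilde R(\mathbf D)$.

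The restriction to $\mathbf v$ is what makes the bound tight. For $(\gamma_1,\gamma_2)=(4,\tfrac14)$, the same argument on both coordinates would give $\frac12\log(\gamma_1\gamma_2)=0$. On the first coordinate alone it gives the correct value $\log 2$.

### D. Upper Bound on $R(\mathbf D)$

Identity (8) suggests a channel that depends only on $\mathbf v$ and leaves unit variance in each of its coordinates. Inverse variances add under Gaussian conditioning, so the noise on $t_i$ should have inverse variance $1-1/\gamma_i$.

**Lemma 2.** *Let $\boldsymbol\nu$ be independent of $(\mathbf x,\mathbf y,\mathbf z)$, and set*

$$
\mathbf u^*=\mathbf v+\boldsymbol\nu,\qquad
\boldsymbol\nu\sim\mathcal N\Big(\mathbf 0,\ \mathrm{diag}\Big\{\frac{\gamma_i}{\gamma_i-1},\ i=1,\dots,k\Big\}\Big). \tag{9}
$$

*Given $(\mathbf u^*,\mathbf z)$, the coordinates $t_1,\dots,t_{n_x}$ are independent Gaussian variables with variances $\min(1,\gamma_i)$.*

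*Proof.* This is Bayes' rule in one dimension, written out in Appendix B. ∎

The variable $\mathbf u^*$ satisfies the Markov chain because $\mathbf v$ is a function of $\mathbf y$. It is then feasible by Lemma 2 and (P2). The independence of $\boldsymbol\nu$ gives $I(\mathbf y;\mathbf u^*|\mathbf v,\mathbf z)=0$. Lemma 2 gives $P_{\mathbf v|\mathbf u^*\mathbf z}=\mathcal N(\hat{\mathbf v},\mathbf I_k)$, so the last two terms of (8) vanish as well. Thus $I(\mathbf y;\mathbf u^*|\mathbf z)=\tilde R(\mathbf D)$, and Theorem 1 is proved.

*Remark:* The channel of [3, Lemma 4] retains the coordinates with $\gamma_i\le1$, where its noise variance must be read as infinite. This feature of the channels in [5] and [6] was pointed out in [11, Remark III.2]. Those coordinates are absent from (9), so all its variances are finite. For the same reason, zero eigenvalues of $\mathbf S$ need no special treatment.

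## III. Applications

We keep the assumptions of Theorem 1.

### A. Optimal Test Channels

The minimum of two matrices was needed above only to put the answer in the form (7). The equality case of (8) shows that it is also the coding error covariance of every optimal channel, Gaussian or not.

**Proposition 1.** *If $\mathbf u$ attains the minimum in (3), then $\mathbf x-E[\mathbf x|\mathbf u,\mathbf z]$ is independent of $(\mathbf u,\mathbf z)$ and Gaussian with covariance $\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}+\min(\mathbf\Delta,\mathbf S)$.*

*Proof.* The argument is in Appendix C. ∎

### B. Block Codes

In [3], the operational meaning of (3) is taken from [2]. We can obtain it from the scalar Gaussian case alone, without a coding theorem for matrix constraints.

Let $(\mathbf x(j),\mathbf y(j),\mathbf z(j))$, $j=1,\dots,N$, be i.i.d. copies of the source, and let a superscript $N$ denote a whole block. A code maps $\mathbf y^N$ to a message $w\in\{1,\dots,M\}$, and maps $(w,\mathbf z^N)$ to estimates $\hat{\mathbf x}(j)$. The pair $(R,\mathbf D)$ is *achievable* if some code satisfies

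$$
\frac1N\log M\le R,\qquad
\frac1N\sum_{j=1}^N E\big[(\mathbf x(j)-\hat{\mathbf x}(j))(\mathbf x(j)-\hat{\mathbf x}(j))^T\big]\preceq\mathbf D .
$$

The operational RDF at $\mathbf D$ is the infimum of those $R$ for which $(R,\mathbf D)$ lies in the closure of the achievable pairs.

We use the following form of the scalar Gaussian Wyner-Ziv theorem [2]. Let $a$ and $b$ be jointly Gaussian scalars with $\mathrm{Var}(a|b)=\gamma>1$, and let $\epsilon>0$. For i.i.d. copies of $(a,b)$, with $a$ at the encoder and $b$ at the decoder, some block code of rate at most $\frac12\log\gamma+\epsilon$ reproduces $a$ with mean-squared error at most $1+\epsilon$. For constant $b$ this is the ordinary Gaussian rate-distortion theorem [10].

**Proposition 2.** *For $\mathbf D\succ\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}$, the operational RDF of the i.i.d. Gaussian source equals $\tilde R(\mathbf D)$.*

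*Proof.* The argument is in Appendix D. ∎

## IV. Conclusions and Discussion

For jointly Gaussian sources and every $\mathbf D\succ\mathbf\Sigma_{\mathbf x|\mathbf y\mathbf z}$, we derived the formula of [3] from the identity (8). The saving comes from discarding, at the start, the coordinates that the side information already estimates well enough. The converse then needs only a bound on the total squared error of the remaining coordinates, and the same calculation gives the rate of the optimal channel. The argument depends on diagonalizing the source and target matrices together. It therefore does not directly cover several simultaneous covariance constraints, which in general have no common diagonal form with the source.

## Appendix A: Proof of Lemma 1

Let $p$ be the conditional density of $\mathbf v$ given $\mathbf z$, and let $q$ be the density of $\mathcal N(\hat{\mathbf v},\mathbf I_k)$. Since $\mathbf v$ is a function of $\mathbf y$, the chain rule gives

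$$
\begin{aligned}
I(\mathbf y;\mathbf u|\mathbf z)
&=I(\mathbf y;\mathbf u|\mathbf v,\mathbf z)+E\,\mathrm{KL}(P_{\mathbf v|\mathbf u\mathbf z}\|p)\\
&=I(\mathbf y;\mathbf u|\mathbf v,\mathbf z)+E\,\mathrm{KL}(P_{\mathbf v|\mathbf u\mathbf z}\|q)+E\log\frac{q(\mathbf v)}{p(\mathbf v)} .
\end{aligned} \tag{10}
$$

By (P1),

$$
\log\frac{q(\mathbf v)}{p(\mathbf v)}
=\tilde R(\mathbf D)+\frac12\sum_{i=1}^k\frac{(t_i-m_i)^2}{\gamma_i}-\frac12\|\mathbf v-\hat{\mathbf v}\|^2 . \tag{11}
$$

Both densities are positive and (11) is integrable, so (10) remains valid when the relative entropies are infinite. Each of the $k$ summands in (11) has mean $1$. Substituting the expectation of (11) into (10) gives (8). ∎

## Appendix B: Proof of Lemma 2

Condition on $\mathbf z$. By (P1) and (9), the pairs $(t_i,u_i^*)$ for $i\le k$ and the variables $t_i$ for $i>k$ are mutually independent. After further conditioning on $\mathbf u^*$, the $t_i$ therefore remain independent, and those with $i>k$ keep their Gaussian laws of variance $\gamma_i\le1$. For $i\le k$, the conditional density of $t_i$ is proportional to

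$$
\exp\Big(-\frac{1}{2\gamma_i}(t_i-m_i)^2-\frac12\Big(1-\frac1{\gamma_i}\Big)(u_i^*-t_i)^2\Big).
$$

The coefficient of $t_i^2$ in the exponent is $-\frac12$, so this law is Gaussian with variance $1$. ∎

## Appendix C: Proof of Proposition 1

For an optimal $\mathbf u$, the three nonnegative terms after $\tilde R(\mathbf D)$ in (8) are zero. Let $\mathbf v'=(t_{k+1},\dots,t_{n_x})^T$, which is a function of $\mathbf y$. The first term and (P1) give

$$
P_{\mathbf v'|\mathbf v\mathbf u\mathbf z}=P_{\mathbf v'|\mathbf v\mathbf z}=P_{\mathbf v'|\mathbf z}.
$$

The second term gives $P_{\mathbf v|\mathbf u\mathbf z}=\mathcal N(\hat{\mathbf v},\mathbf I_k)$. Hence, given $(\mathbf u,\mathbf z)$, the vector $\mathbf e=\mathbf t-E[\mathbf t|\mathbf u,\mathbf z]$ has the fixed law $\mathcal N(\mathbf 0,\mathrm{diag}\{\min(1,\gamma_i)\})$. By (4), the reconstruction error is $\mathbf T^{-1}\mathbf e+\mathbf n$, with $\mathbf n$ independent of $(\mathbf e,\mathbf u,\mathbf z)$. The claim follows from Definition 1. ∎

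## Appendix D: Proof of Proposition 2

Since $\mathbf\Delta\succ\mathbf 0$, the pair $(R,\mathbf D)$ lies in the closure of the achievable pairs exactly when $(R+\epsilon,\mathbf D+\epsilon\mathbf\Delta)$ is achievable for every $\epsilon>0$. We may take the decoder to be the conditional mean, which minimizes the error matrix in the semidefinite order. By (5) applied to blocks, and by (6), this decoder meets the target $\mathbf D+\epsilon\mathbf\Delta$ exactly when

$$
\mathbf K:=\frac1N\sum_{j=1}^N\mathbf\Sigma_{\mathbf t(j)|w\mathbf z^N}\preceq(1+\epsilon)\mathbf I_{n_x}. \tag{12}
$$

*Converse.* Take a code of rate at most $R+\epsilon$ that satisfies (12). The block $\mathbf v^N$ is a function of $\mathbf y^N$. Given $\mathbf z^N$, its $Nk$ coordinates are independent Gaussian variables, with each of the variances $\gamma_1,\dots,\gamma_k$ repeated $N$ times. The calculation of Appendix A therefore applies to the block. By (12), the total mean-squared error in $\mathbf v^N$ is at most $Nk(1+\epsilon)$, so

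$$
N(R+\epsilon)\ge\log M\ge I(\mathbf y^N;w|\mathbf z^N)\ge N\tilde R(\mathbf D)-\tfrac12Nk\epsilon .
$$

Dividing by $N$ and letting $\epsilon\to0$ gives $R\ge\tilde R(\mathbf D)$.

*Achievability.* For each $i\le k$, the pair $(t_i,m_i)$ is jointly Gaussian with $\mathrm{Var}(t_i|m_i)=\gamma_i>1$. The encoder knows $t_i$ and the decoder knows $m_i$, so the scalar theorem supplies a code for this pair. Repeat these codes to reach a common block length $N$, and send their messages $w=(w_1,\dots,w_k)$. The total rate is at most $\tilde R(\mathbf D)+k\epsilon$.

Given $\mathbf z^N$, the sequences $t_1^N,\dots,t_{n_x}^N$ are independent, and each $w_i$ is a function of $t_i^N$ alone. The sequences thus remain independent given $(w,\mathbf z^N)$, so $\mathbf K$ is diagonal. For $i\le k$ we have $K_{ii}\le1+\epsilon$, because the conditional mean does at least as well as the scalar decoder. For $i>k$ we have $K_{ii}=\gamma_i\le1$. Hence (12) holds, and $(\tilde R(\mathbf D)+k\epsilon,\mathbf D+\epsilon\mathbf\Delta)$ is achievable for every $\epsilon>0$. ∎
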